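# ON THE ISOLATION OF SOLUTIONS UNDER SECOND-ORDER SUFFICIENT CONDITIONS FOR SEMILINEAR CONTROL PROBLEMS WITH POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order sufficient conditions of Casas, de los Reyes and Tröltzsch involve a single Lagrange multiplier and yield a strict local solution. We ask whether, under the linearized Slater condition, this solution is also isolated. For elliptic distributed control the answer is yes in dimension at most two, and in dimension three if the leading coefficients are Lipschitz. In these cases all multipliers give the same Hessian on the critical cone. Two examples mark the limits of this improvement. One is elliptic and three-dimensional, with coefficients that are Hölder continuous of every order below one. The other is governed by $y_t-y_{xx}+y^3=u$. Both have a tracking functional, a smooth target and smooth nonconstant bounds. In both, the Slater condition holds and one multiplier makes the Hessian coercive on all of $L^2$, yet the unique global solution is a uniform limit of other local solutions.

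**Key words.** optimal control, pointwise state constraints, second-order sufficient conditions, isolated solutions, nonunique multipliers, unique continuation

**AMS subject classifications.** 49K20, 90C48, 35B60

## 1. Introduction

This paper examines how far the conclusion of the sufficiency theorems of Casas, de los Reyes and Tröltzsch [4] can be strengthened. Those theorems give quadratic growth, so every nearby feasible control has a larger cost. They leave open whether nearby controls can be stationary or locally optimal. We exclude this for a large class of elliptic problems and construct examples outside that class in which it happens. The distinction matters for numerical methods, which in general can only be expected to find stationary points.

For smooth programs with finitely many variables and constraints, the question is settled under the Mangasarian–Fromovitz condition. Robinson [17] proved that a stationary point is isolated if the second-order condition holds for every multiplier. Anitescu [2] showed that quadratic growth is enough, and hence so is the second-order condition for one multiplier. For general nonsmooth functions, quadratic growth does not control the nearby critical points; see [8].

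For partial differential equations with control constraints only, local uniqueness of stationary points was obtained by Casas and Tröltzsch [6]. When pointwise state constraints are added, the multiplier need not be unique. Karl, Neitzel and Wachsmuth [11] therefore impose the second-order condition on every multiplier. They assume a unique multiplier in their proof of local uniqueness for augmented Lagrangian subproblems. An abstract example in $L^2(0,1)$ in which the choice of the multiplier matters is given in [18]. The sufficiency theory of [4] has been carried to further parabolic problems in [13, 5, 3], again with strict local optimality as the conclusion. We are not aware of an earlier result that decides isolation under the hypotheses of [4] and the Slater condition.

The answer turns on unique continuation. The difference of two adjoint states solves a homogeneous equation outside the active set, and it vanishes wherever a critical direction is nonzero. If unique continuation holds, this forces the two Hessians to agree on the critical cone, and an argument of Robinson's type applies. Unique continuation can fail for elliptic operators in dimension three [16, 15, 14]. For the heat equation, an adjoint state can be driven to zero in finite time by a source at one spatial point [9]. We combine each of these phenomena with the envelope effect of infinitely many constraints [12] to produce accumulating local solutions. Thus Anitescu's theorem does not extend to the problems of [4]. Since the Hessian in our examples is coercive on the whole control space, enlarging the critical cone does not help.

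Sections 2 and 3 fix the setting, and Section 4 contains the positive result. Section 5 gives a general construction, which is applied to the elliptic case in Section 6 and to the parabolic case in Section 7. Boundary controls are not considered.

## 2. Problem statement

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain with Lipschitz boundary $\Gamma$. Let $Ay=-\operatorname{div}(a\nabla y)$, where the matrix $a$ is bounded, measurable and uniformly elliptic. The state $y_u$ solves
$$Ay+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma .$$
Given $\alpha<\beta$ in $L^\infty(\Omega)$ and a compact set $K\subset\bar\Omega$, consider
$$\text{(P)}\qquad \min J(u)=\int_\Omega L(x,y_u,u)\,dx,\qquad \alpha\le u\le\beta,\qquad F(u):=g(\cdot,y_u)\le0\ \text{ on }K .$$
We use the assumptions of [4].

**(A1)** $f$ is a Carathéodory function, $C^2$ in $y$, with $f(\cdot,0)\in L^2(\Omega)$ and $f_y\ge0$. For $y$ in bounded sets, $f_y$ and $f_{yy}$ are bounded and $f_{yy}$ is Lipschitz in $y$, uniformly in $x$.

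**(A2)** $L$ is a Carathéodory function, $C^2$ in $(y,u)$, with $L(\cdot,0,0)\in L^1(\Omega)$. For $(y,u)$ in bounded sets, its first derivatives are dominated by a function in $L^2(\Omega)$, and its second derivatives are bounded and Lipschitz in $(y,u)$, uniformly in $x$.

**(A3)** $g$, $g_y$ and $g_{yy}$ are continuous on $K\times\mathbb R$, and $g(\cdot,0)<0$ on $K\cap\Gamma$.

We speak of the *Tikhonov case* if $L=L_0(x,y)+Nu^2/2$ with $N>0$. The norm and inner product of $L^2$ are written $\|\cdot\|$ and $(\cdot,\cdot)$.

Both examples have the form
$$\text{(M)}\qquad \min J(u)=\tfrac12\|y_u-y_d\|^2+\tfrac12\|u\|^2,\qquad \alpha\le u\le\beta\ \text{ in }D,\qquad y_u\le b\ \text{ on }K .$$
In the elliptic example, $D=\Omega$ and $f=y^3$. In the parabolic example, $D=(-1,1)\times(0,4)$ and the state equation is
$$y_t-y_{xx}+y^3=u\ \text{ in }D,\qquad y_x(\pm1,t)=0,\qquad y(x,0)=0. \tag{2.1}$$
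This is an instance of problem (PP) in [4].

We recall the following facts from [4, Sections 2 and 7]. The map $u\mapsto y_u$ is of class $C^2$ from $L^2$ into the continuous functions. Both this map and its derivative at a point turn weak convergence into uniform convergence. The derivatives $J'(u)$ and $J''(u)$ extend to bounded forms on $L^2$. These forms depend continuously on $u\in L^\infty$, and on $u\in L^2$ in the Tikhonov case.

For a reference control $\bar u$ with state $\bar y$, we denote by $z_h$ and $z_{hh}$ the first and second derivatives of the state in the direction $h$. Thus $z_h$ solves the linearized equation with potential $c=f_y(\cdot,\bar y)\ge0$ and source $h$. The function $z_{hh}$ solves the same equation with source $-f_{yy}(\cdot,\bar y)z_h^2$. Consequently,
$$h_k\rightharpoonup h\ \text{ in }L^2\quad\Longrightarrow\quad z_{h_k}\to z_h\ \text{ and }\ z_{h_kh_k}\to z_{hh}\ \text{ uniformly}. \tag{2.2}$$

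## 3. Optimality conditions

Let $\mathcal L(u,\mu)=J(u)+\int_KF(u)\,d\mu$. From now on, derivatives of $f$, $L$ and $g$ are evaluated along $(\bar y,\bar u)$. The adjoint state $\varphi_\mu\in L^2$ is defined by transposition:
$$(\varphi_\mu,v)=\int L_yz_v\,dx+\int_Kg_yz_v\,d\mu\qquad\forall v\in L^2 .$$
The gradient of $\mathcal L(\cdot,\mu)$ at $\bar u$ is $d_\mu=L_u+\varphi_\mu$, and its Hessian is
$$Q_\mu(h)=\int\big[L_{uu}h^2+2L_{yu}hz_h+(L_{yy}-\varphi_\mu f_{yy})z_h^2\big]dx+\int_Kg_{yy}z_h^2\,d\mu. \tag{3.1}$$

Let $\bar u$ be feasible, with active set $K_0=\{x\in K:F(\bar u)(x)=0\}$. The set $\Lambda(\bar u)$ of multipliers consists of the measures $\mu\ge0$ supported in $K_0$ such that $(d_\mu,u-\bar u)\ge0$ whenever $\alpha\le u\le\beta$. We call $\bar u$ *stationary* if $\Lambda(\bar u)\neq\emptyset$. The linearized Slater condition reads
$$\exists u_0,\ \alpha\le u_0\le\beta:\qquad F(\bar u)+F'(\bar u)(u_0-\bar u)<0\ \text{ on }K. \tag{3.2}$$
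It persists in an $L^2$-neighborhood of $\bar u$. Local solutions that satisfy it are stationary [4, Theorems 3.1 and 7.4].

The critical cone $C_{\bar u}$ consists of all $h\in L^2$ with $J'(\bar u)h=0$ and
$$h\ge0\ \text{ where }\bar u=\alpha,\qquad h\le0\ \text{ where }\bar u=\beta,\qquad g_yz_h\le0\ \text{ on }K_0. \tag{3.3}$$
If $\mu\in\Lambda(\bar u)$ and (3.3) holds, both integrands in
$$J'(\bar u)h=\int d_\mu h\,dx+\int_{K_0}(-g_yz_h)\,d\mu$$
are nonnegative. Hence, given (3.3), the equation $J'(\bar u)h=0$ is equivalent to
$$d_\mu h=0\ \text{ a.e.},\qquad g_yz_h=0\ \text{ on }\operatorname{supp}\mu. \tag{3.4}$$
So $C_{\bar u}$ is the cone of [4], whichever multiplier is used to describe it.

The sufficient conditions of [4] require, for *one* $\bar\mu\in\Lambda(\bar u)$ and some $\kappa,\tau>0$, that
$$L_{uu}\ge\kappa\ \text{ a.e. in }\{|d_{\bar\mu}|\le\tau\},\qquad Q_{\bar\mu}(h)>0\quad\forall h\in C_{\bar u}\setminus\{0\}. \tag{3.5}$$

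## 4. Local uniqueness of stationary points

In this section we study (P) under the additional assumption

**(U)** $n\le2$, or $n=3$ and $a$ is locally Lipschitz in $\Omega$.

Under (U), strong unique continuation holds in the following form. Let $O\subset\Omega$ be open and connected, and let $\psi\in H^1_{loc}(O)$ solve $A^*\psi+c\psi=0$ with $c\in L^\infty$. If $\|\psi\|_{L^2(B_r(x_0))}=O(r^k)$ for some $x_0\in O$ and all $k$, then $\psi=0$. See [1] for $n=2$ and [10, Section 17.2] for Lipschitz coefficients. The case $n=1$ follows by adding a dummy variable.

The next consequence is known; its proof follows [7].

**Lemma 4.1.** *Under (U), a solution $\psi$ as above that vanishes on a set of positive measure vanishes in all of $O$.*

*Proof.* Take balls centered at a density point of the zero set $Z$. The inequalities of Hölder, Sobolev and Caccioppoli give
$$\|\psi\|_{L^2(B_r)}\le|B_r\setminus Z|^{1/4}\|\psi\|_{L^4(B_r)}\le C\Big(\frac{|B_r\setminus Z|}{|B_r|}\Big)^{1/4}\|\psi\|_{L^2(B_{2r})}.$$
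The factor on the right tends to zero with $r$. By iteration, $\psi$ vanishes to infinite order at that point. □

**Theorem 4.2.** *Assume (A1)–(A3) and (U), and let $\bar u$ be a feasible control satisfying (3.2). Then*
$$Q_{\mu_1}(h)=Q_{\mu_2}(h)\qquad\forall\mu_1,\mu_2\in\Lambda(\bar u),\quad\forall h\in C_{\bar u}.$$

*Proof.* Put $\psi=\varphi_{\mu_1}-\varphi_{\mu_2}$ and $S=\operatorname{supp}\mu_1\cup\operatorname{supp}\mu_2$. By (A3), $S$ is a compact subset of $\Omega$. Condition (3.2) implies $g_y\ne0$ on $K_0$. Applying (3.4) to both multipliers, we obtain
$$\psi h=0\ \text{ a.e. in }\Omega,\qquad z_h=0\ \text{ on }S. \tag{4.1}$$

The function $\psi$ belongs to $H^1_{loc}(\Omega\setminus S)$ and solves $A^*\psi+c\psi=0$ there. To see this, mollify the measure $g_y(\mu_1-\mu_2)$. The corresponding variational solutions converge to $\psi$ weakly in $L^2$, and Caccioppoli's inequality bounds them in $H^1_{loc}(\Omega\setminus S)$.

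Let $O$ be a component of $\Omega\setminus S$. If $h\neq0$ on a subset of $O$ of positive measure, then $\psi=0$ in $O$ by (4.1) and Lemma 4.1. Otherwise $Az_h+cz_h=0$ in $O$, and the continuous function $z_h$ vanishes on $\partial O\subset S\cup\Gamma$. For $\varepsilon>0$, the functions $1_O(\pm z_h-\varepsilon)^+$ have compact support in $O$. Testing with them gives $z_h=0$ in $O$.

Thus $\psi z_h=0$ a.e. in $\Omega$. By (3.1) and (4.1),
$$Q_{\mu_1}(h)-Q_{\mu_2}(h)=-\int_\Omega\psi f_{yy}z_h^2\,dx+\int_Sg_{yy}z_h^2\,d(\mu_1-\mu_2)=0.\qquad\square$$

**Theorem 4.3.** *Assume (A1)–(A3) and (U). Let the feasible control $\bar u$ satisfy (3.2), and let (3.5) hold for one $\bar\mu\in\Lambda(\bar u)$. Then $\bar u$ is the only stationary point of (P) in some $L^\infty(\Omega)$-neighborhood. In the Tikhonov case, the same holds in an $L^2(\Omega)$-neighborhood.*

*Proof.* Suppose that $u_k\ne\bar u$, $\mu_k\in\Lambda(u_k)$, and $u_k\to\bar u$ in the respective norm. Put $\rho_k=\|u_k-\bar u\|$ and $h_k=(u_k-\bar u)/\rho_k$. We may assume $h_k\rightharpoonup h$.

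*Step 1: the multipliers converge.* There is $\sigma>0$ such that $F(u_k)+F'(u_k)(u_0-u_k)\le-\sigma$ on $K$ for large $k$. Stationarity and $\int F(u_k)\,d\mu_k=0$ give
$$0\le J'(u_k)(u_0-u_k)-\sigma\mu_k(K).$$
Hence a subsequence of $(\mu_k)$ converges weakly-$*$ to some $\hat\mu$. Passing to the limit in the first-order conditions shows that $\hat\mu\in\Lambda(\bar u)$.

*Step 2: two expansions.* Set
$$\Delta_k=\frac{J(u_k)-J(\bar u)}{\rho_k^2},\qquad R_k=\frac1{\rho_k^2}\Big[(d_{\bar\mu},u_k-\bar u)-\int_KF(u_k)\,d\bar\mu\Big]\ge0 .$$
Expanding $\mathcal L(\cdot,\bar\mu)$ at $\bar u$ yields
$$\Delta_k=R_k+\tfrac12Q_{\bar\mu}(h_k)+o(1).$$
Next we expand $\mathcal L(\cdot,\mu_k)$ at $u_k$. Since $J(\bar u)\ge\mathcal L(\bar u,\mu_k)$ and $u_k$ is stationary,
$$-\Delta_k\ge\tfrac12Q_{\mu_k}(h_k)+o(1)=\tfrac12Q_{\hat\mu}(h_k)+o(1).$$
The last equality holds because $F''(\bar u)h_k^2$ converges in $C(K)$, by (2.2). Adding the two relations, we find
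$$2R_k+Q_{\bar\mu}(h_k)+Q_{\hat\mu}(h_k)\le o(1). \tag{4.2}$$

*Step 3: $h\in C_{\bar u}$.* By (4.2), $R_k$ is bounded, and hence so is $\Delta_k$. This gives $J'(\bar u)h=0$. Conditions (3.3) follow from the feasibility of $u_k$.

*Step 4: the contradiction.* Let $\Omega^\tau=\{|d_{\bar\mu}|>\tau\}$. Choose $M$ so large that $W=L_{uu}+M1_{\Omega^\tau}\ge\kappa$. If $u_k\to\bar u$ in $L^\infty$, then for large $k$
$$R_k\ge\frac{\tau}{\|u_k-\bar u\|_{L^\infty}}\int_{\Omega^\tau}h_k^2\,dx\ge M\int_{\Omega^\tau}h_k^2\,dx.$$
In the Tikhonov case we take $M=0$ and $\kappa=N$, and use only $R_k\ge0$. The form
$$B(v)=Q_{\bar\mu}(v)+Q_{\hat\mu}(v)-2\int_\Omega L_{uu}v^2\,dx$$
is weakly sequentially continuous. Therefore (4.2) implies
$$2\limsup_{k\to\infty}\int_\Omega Wh_k^2\,dx+B(h)\le0. \tag{4.3}$$
Since $h=0$ on $\Omega^\tau$, weak lower semicontinuity gives $Q_{\bar\mu}(h)+Q_{\hat\mu}(h)\le0$. By Theorem 4.2 the two terms are equal, so (3.5) forces $h=0$. Now (4.3) and $\|h_k\|=1$ give $2\kappa\le0$, which is false. □

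## 5. A construction of accumulating local solutions

We turn to (M), with either state equation.

**Definition 5.1.** Problem (M) has *property (N)* at a feasible control $\bar u$ if the following hold.

(a) Condition (3.2) is satisfied, and some $\bar\mu\in\Lambda(\bar u)$ satisfies $Q_{\bar\mu}(h)\ge\|h\|^2$ for all $h\in L^2(D)$.

(b) $J(u)\ge J(\bar u)+\frac14\|u-\bar u\|^2$ for every feasible $u$.

(c) There are stationary points $u_k\neq\bar u$, each a local solution in the sense of $L^2(D)$, with $u_k\to\bar u$ in $L^\infty(D)$.

Since $L_{uu}=1$, part (a) implies (3.5).

The construction is modeled on the function
$$\theta\mapsto\max\Big\{\tfrac1{32}\theta^2,\ -\theta^2+\sup_j\big(t_j\theta-\tfrac18t_j^2\big)\Big\},\qquad t_j=16^{-j}.$$
It grows quadratically at $0$, but it is larger at $t_k/2$ than at $t_k$. Its two branches will correspond to two multipliers, and the supremum to constraints that are almost active.

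We first choose $\bar u$ and $y_d$, and only afterwards the constraints. For a measure $\mu$ with compact support in $D$, define $\psi_\mu\in L^2(D)$ by
$$(\psi_\mu,v)=\int z_v\,d\mu\qquad\forall v\in L^2(D).$$
By the maximum principle, $\psi_\mu\ge0$ if $\mu\ge0$. Let $\varphi_J$ be the adjoint state for the zero measure, and put $d_J=\bar u+\varphi_J$. Then $\varphi_\mu=\varphi_J+\psi_\mu$, $d_\mu=d_J+\psi_\mu$, and
$$Q_\mu(h)=J''(\bar u)h^2+\int z_{hh}\,d\mu=\|h\|^2+\int_D(1-6\bar y\varphi_\mu)z_h^2. \tag{5.1}$$
Uniformly for $\mu$ in bounded sets,
$$J(\bar u+v)-J(\bar u)+\int(y_{\bar u+v}-\bar y)\,d\mu=(d_\mu,v)+\tfrac12Q_\mu(v)+o(\|v\|^2). \tag{5.2}$$

The ingredients of the construction are:

- functions $\bar u,y_d,\zeta\in C^\infty(\bar D)$ with $0\le\zeta\le1$;
- the set $E=\{\zeta>0\}\cap D$ and an open set $E'$ with $E\subset E'\subset D$;
- a compact set $S\subset D$ and measures $\bar\mu,\nu\ge0$ on $S$;
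- a point $p\in D\setminus S$, a vector $e\ne0$ and a number $m>0$.

We put $\nu_\tau=\nu+m\delta_{p+\tau e}$. Functions on $E$ or $E'$ are extended by zero. The hypotheses are as follows.

**(H1)** $z_\zeta>0$ on $S\cup\{p\}$. In an open neighborhood $V$ of this set, $\bar y=\zeta=0$ and $d_J\ge0$.

**(H2)** Almost everywhere, $d_{\bar\mu}=0$ in $E$, $d_{\bar\mu}>0$ in $D\setminus E$, and $d_{\nu_0}=d_{\bar\mu}$ in $E'$. For all small $\tau\ge0$, $d_{\nu_\tau}\ge0$ a.e. in $D\setminus E'$.

**(H3)** There is a bounded linear functional $\ell$ on $L^2(E')$ such that, for small $\tau\geq0$,
$$|mz_v(p+\tau e)-mz_v(p)-\tau\ell(v)|\le C\tau^2\|v\|\qquad\forall v\in L^2(E').$$

**(H4)** $Q_{\bar\mu}(h)\ge\|h\|^2$ for all $h\in L^2(D)$. If $h\in L^2(E)$ and $z_h(p)=0$, then
$$|Q_{\nu_0}(h)-Q_{\bar\mu}(h)+2\ell(h)^2|\le\|h\|^2 .$$

**(H5)** There are $h_*,h_1$ with $|h_*|+|h_1|\le C\zeta$ such that
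$$z_{h_*}=0\ \text{ on }S\cup\{p\},\qquad\ell(h_*)=1,\qquad Q_{\bar\mu}(h_*)<\tfrac18,\qquad z_{h_1}+\tfrac12z_{h_*h_*}=0\ \text{ on }S .$$

**Theorem 5.2.** *Assume (H1)–(H5), and put $t_j=16^{-j}$ and $p_j=p+t_je$. There are $\delta>0$, $j_0\in\mathbb N$ and $b\in C^\infty(\bar D)$ such that (M), with*
$$\alpha=\bar u-\delta\zeta,\qquad\beta=\bar u+\delta,\qquad K=S\cup\{p\}\cup\{p_j:j\ge j_0\},$$
*has property (N) at $\bar u$.*

*Proof.* Extend $\ell$ to $L^2(D)$ by $\ell(v)=\ell(1_{E'}v)$.

*Step 1: the state constraint.* For $\gamma>0$ let
$$h_2=h_1-\gamma\zeta,\qquad w=z_{h_2}+\tfrac12z_{h_*h_*},\qquad\theta=J'(\bar u)h_2+\tfrac12J''(\bar u)h_*^2 .$$
On $S$ we have $w=-\gamma z_\zeta<0$. For $\mu\in\{\bar\mu,\nu_0\}$, (H2) gives $(d_\mu,h_2)=0$, and hence $\theta=\frac12Q_\mu(h_*)-\int w\,d\mu$. By (H4) and (H5), $\|h_*\|^2<1/8$ and
$$\theta=\tfrac12Q_{\bar\mu}(h_*)+O(\gamma),\qquad mw(p)=\tfrac12\big(Q_{\nu_0}(h_*)-Q_{\bar\mu}(h_*)\big)+O(\gamma)\le-\tfrac{15}{16}+O(\gamma).$$
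Fix $\gamma$ so small that $\theta<1/16$ and $mw(p)<-0.9$.

Choose a smooth $b$ that vanishes on $S$ and equals $|\cdot-p|^2/(8m|e|^2)$ near $p$. Take $j_0$ so large that, for $j\ge j_0$, (H2) and (H3) apply with $\tau=t_j$ and
$$p_j\in V,\quad z_\zeta(p_j)>0,\quad mb(p_j)=\tfrac18t_j^2,\quad mw(p_j)\le-0.9,\quad mz_{h_*}(p_j)\le1.01\,t_j. \tag{5.3}$$

*Step 2: proof of (a) and (b).* The control $\bar u$ is feasible, with active set $S\cup\{p\}$. Condition (3.2) holds with $u_0=\alpha$. Every feasible $u$ satisfies $u\ge\bar u$ outside $E$, so $\bar\mu\in\Lambda(\bar u)$ by (H2). Together with (H4), this proves (a).

Feasible controls also satisfy $|u-\bar u|\le\delta$. By (5.2) and (H4), we can fix $\delta$ so small that
$$J(u)-J(\bar u)\ge(d_{\bar\mu},u-\bar u)+\tfrac14\|u-\bar u\|^2\qquad\text{for all feasible }u. \tag{5.4}$$
The first term on the right is nonnegative, and (b) follows.

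*Step 3: feasible controls of low cost.* Let $\hat u_k=\bar u+t_kh_*+t_k^2h_2$. For large $k$ this control lies between $\alpha$ and $\beta$. Uniformly in $\bar D$,
$$y_{\hat u_k}=\bar y+t_kz_{h_*}+t_k^2w+o(t_k^2).$$
Hence $y_{\hat u_k}<0$ on $S\cup\{p\}$ for large $k$. With $s=t_j/t_k$, (5.3) gives
$$m(y_{\hat u_k}-b)(p_j)\le t_k^2\big(1.01s-\tfrac18s^2-0.9+o(1)\big)$$
uniformly in $j\ge j_0$. Since $s$ is an integer power of $16$, we have $1.01s-s^2/8\le0.885$. So $\hat u_k$ is feasible for large $k$.

Moreover, $J'(\bar u)h_*=(d_{\bar\mu},h_*)-\int z_{h_*}d\bar\mu=0$. For large $k$ we obtain
$$J(\hat u_k)-J(\bar u)=(\theta+o(1))t_k^2\le\tfrac1{16}t_k^2,\qquad\ell(\hat u_k-\bar u)>\tfrac12t_k. \tag{5.5}$$

*Step 4: a barrier.* We claim that, for large $k$,
$$u\text{ feasible},\quad\ell(u-\bar u)=\tfrac12t_k\quad\Longrightarrow\quad J(u)-J(\bar u)>\tfrac1{10}t_k^2. \tag{5.6}$$
Suppose that, along a subsequence, controls $\bar u+t_kv_k$ violate (5.6). By (5.4), $(v_k)$ is bounded in $L^2$ and $(d_{\bar\mu},v_k)\to0$. We may assume $v_k\rightharpoonup v$. Then $\ell(v)=1/2$. Since $v\ge0$ outside $E$, (H2) shows that $v\in L^2(E)$.

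The cost increments are $O(t_k^2)$, so $J'(\bar u)v=0$. Therefore $\int z_v\,d\nu_0=(d_{\nu_0},v)=0$. Feasibility gives $z_v\le0$ on $S\cup\{p\}$, and we conclude that $z_v(p)=0$. By (5.1), (2.2) and (H4),
$$\liminf_{k\to\infty}Q_{\nu_{t_k}}(v_k)\ge Q_{\nu_0}(v)\ge-2\ell(v)^2=-\tfrac12 .$$
By (H2) and (H3),
$$(d_{\nu_{t_k}},v_k)\ge(d_{\nu_{t_k}},1_{E'}v_k)=(d_{\bar\mu},1_{E'}v_k)+t_k\ell(v_k)+O(t_k^2)\ge\tfrac12t_k+O(t_k^2).$$
Now apply (5.2) to the increment $t_kv_k$ with $\mu=\nu_{t_k}$. By feasibility, the integral on its left-hand side is at most $mb(p_k)=t_k^2/8$. Dividing by $t_k^2$ and passing to the limit, we get
$$\tfrac1{10}+\tfrac18\ge\tfrac12-\tfrac14,$$
which is false. This proves (5.6).

*Step 5: the local solutions.* The feasible controls with $\ell(u-\bar u)\ge t_k/2$ form a weakly compact subset of $L^2(D)$ that contains $\hat u_k$. Since $J$ is weakly sequentially lower semicontinuous, it attains its minimum over this set at some $u_k$.

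By (5.5) and (5.6), $\ell(u_k-\bar u)>t_k/2$. Hence $u_k\ne\bar u$, and $u_k$ is a local solution of (M) in the sense of $L^2(D)$. By (5.4), $\|u_k-\bar u\|\le t_k/2$. For large $k$ the Slater condition therefore holds at $u_k$, and there is $\mu_k\in\Lambda(u_k)$.

*Step 6: uniform convergence.* As in Step 1 of the proof of Theorem 4.3, we pass to a subsequence along which $\mu_k$ converges weakly-$*$ to some $\hat\mu\in\Lambda(\bar u)$. Let $y_k$ and $\varphi_k$ be the state and adjoint state of $(u_k,\mu_k)$. If $\Pi$ denotes the pointwise projection onto $[\alpha,\beta]$, then
$$u_k=\Pi(-\varphi_k),\qquad\bar u=\Pi(-\varphi_{\hat\mu}).$$

The sequence $(\varphi_k)$ is bounded in $L^2$. The difference $\varphi_k-\varphi_{\mu_k}$ solves the adjoint equation at $\bar u$ with source $y_k-\bar y-3(y_k^2-\bar y^2)\varphi_k$. This source tends to zero in $L^2$, so the difference tends to zero uniformly. It remains to show that $\Pi(-\varphi_{\mu_k})\to\bar u$ uniformly.

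In $V$ we have $\bar u=\alpha$ and $d_{\mu_k}\ge d_J\ge0$, so $\Pi(-\varphi_{\mu_k})=\bar u$ there. Since $v\mapsto z_v$ is compact, $\varphi_{\mu_k}-\varphi_{\hat\mu}=\psi_{\mu_k-\hat\mu}$ tends to zero in $L^2$. Outside the compact set $K\subset V$, this function solves the homogeneous adjoint problem. The local boundedness estimate, valid up to the boundary, gives uniform convergence in $D\setminus V$. This proves (c). □

**Remark 5.3.** The local solutions are separated from $\bar u$ by barriers comparable to their excess cost. Indeed, $J(u_k)-J(\bar u)\le t_k^2/16$, whereas the excess exceeds $t_k^2/10$ somewhere on every continuous feasible path from $u_k$ to $\bar u$.

**Remark 5.4.** If a continuous bound is acceptable, the state constraint can be imposed on all of $\bar D$. For large $k_0$, take
$$\tilde b=\max\Big\{b,\ \bar y,\ \sup_{k\ge k_0}y_{\hat u_k}\Big\}+\operatorname{dist}(\cdot,K).$$
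This function is continuous, equals $b$ on $K$, and exceeds $\bar y$ elsewhere. The new feasible set is smaller but contains $\bar u$ and the $\hat u_k$. Condition (3.2) persists because $z_\zeta\ge0$. For large $k$, the active sets of the new $u_k$ lie in a fixed compact subset of $V$, so the proof applies as before.

## 6. The elliptic case with Hölder coefficients

### 6.1. Statement of the result

The following theorem shows that (U) is sharp both in the dimension and on the Hölder scale.

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^3$ be any bounded Lipschitz domain. There exist*

- *a symmetric, uniformly elliptic matrix $a\in\bigcap_{\gamma<1}C^{0,\gamma}(\bar\Omega)$,*
- *functions $y_d,\alpha,\beta,b,\bar u\in C^\infty(\bar\Omega)$ with $\alpha<\beta$,*
- *a countable compact set $K\subset\Omega$,*

*such that (M), with the state equation $Ay+y^3=u$, $y|_\Gamma=0$, has property (N) at $\bar u$. The state $\bar y$ touches the bound at exactly two points.*

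The proof uses two points whose Green functions coincide on an open set.

**Lemma 6.2.** *There exist a symmetric, uniformly elliptic matrix $a_0\in\bigcap_{\gamma<1}C^{0,\gamma}(\mathbb R^3)$, smooth open sets $E\Subset E'\Subset\Omega$, and distinct points $p,q\in\Omega\setminus\bar E'$ with the following properties. The matrix $a_0$ is smooth near $\bar E'\cup\{p,q\}$. The Dirichlet Green functions $G_x$ of $A_0=-\operatorname{div}(a_0\nabla\,\cdot)$ in $\Omega$ satisfy*
$$G_p=G_q\quad\text{in }E'.$$
*Moreover, for some $h_0\in C_c^\infty(E)$, the function $Z_0=A_0^{-1}h_0$ satisfies $Z_0(p)=Z_0(q)=0$ and $\nabla Z_0(p)\ne0$.*

This lemma is proved in Section 6.3.

### 6.2. Proof of Theorem 6.1

We verify (H1)–(H5) with $S=\{q\}$. Scale $h_0$ so that $4\|h_0\|^2+\|Z_0\|^2<1/8$. Choose a vector $e_0$ with $e_0\cdot\nabla Z_0(p)=1$, and a smooth $\zeta$ with $0\le\zeta\le1$ and $\{\zeta>0\}=E$.

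Put $\psi=G_p-G_q$. Fix a ball $B\Subset\Omega$ centered at $p$ such that $\bar B$ misses $\bar E'\cup\{q\}$, $a_0$ is smooth near $\bar B$, and $\psi>0$ on $\bar B\setminus\{p\}$.

*Step 1: the operator and the state.* For small $\varepsilon>0$, take $\vartheta\in C_c^\infty(B_{\varepsilon^2}(p+\varepsilon e_0))$ with $\vartheta\ge0$ and $\vartheta\not\equiv0$. Its support lies in $B\setminus\{p\}$. Let $\omega$ solve $A_0\omega=\vartheta^2$ in a large ball containing $\bar\Omega$, with boundary value $1$. Then $\omega\ge1$, $\omega\in C^{1,\gamma}(\bar\Omega)$ for all $\gamma<1$, and $\omega$ is smooth wherever $a_0$ is. Define
$$a=\omega^2a_0,\qquad\bar y=\vartheta\sqrt{\omega/3},\qquad\bar u=A\bar y+\bar y^3 .$$
The function $G_q$ is bounded above and away from zero on $\bar B$. After multiplying $\vartheta$ by a small constant, we therefore have
$$\omega\le2\ \text{ in }\Omega,\qquad|\bar u|<G_q/\omega\ \text{ and }\ 6\bar yG_q/\omega\le1\ \text{ in }B. \tag{6.1}$$

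The potential of the linearized equation is $c=3\bar y^2=\omega A_0\omega$. The product rule gives the usual ground state identity $(A+c)(Z/\omega)=\omega A_0Z$. Hence
$$z_v=\frac{Z_v}{\omega}\quad\text{with}\quad Z_v=A_0^{-1}(v/\omega),\qquad\psi_{\delta_x}=\frac{G_x}{\omega(x)\,\omega}. \tag{6.2}$$
Interior regularity yields
$$\|Z_v\|_{C^2(\bar B)}\le C\|v\|\qquad\forall v\in L^2(E'), \tag{6.3}$$
with $C$ independent of $\varepsilon$ and $\vartheta$.

*Step 2: the multipliers and the target.* Choose $M>0$ so that
$$d\pi=3M\varepsilon^2\,\bar y\,\psi\,\omega^{-3}\,dx$$
is a probability measure. Set
$$\bar\mu=M\omega(q)\delta_q,\qquad\nu=0,\qquad m=M\omega(p),\qquad e=e_0/M .$$
Take a smooth $\xi\ge0$ that vanishes exactly on $\bar E$ and equals $1$ on $\operatorname{supp}\bar y$. We also require $\xi=M$ near $p$ and outside a compact subset of $E'\cup B$. Define
$$\varphi_J=(\xi-M)G_q/\omega\in C_c^\infty(E'\cup B),\qquad y_d=\bar y-(A+c)\varphi_J .$$
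Then $y_d$ is smooth, and $\varphi_J$ is the adjoint state for the zero measure.

*Step 3: (H1) and (H2).* The functions $\bar y$, $\zeta$ and $d_J$ vanish near $p$ and $q$, and $z_\zeta>0$ in $\Omega$. This is (H1). By (6.2),
$$d_{\bar\mu}=\bar u+\frac{\xi G_q}{\omega},\qquad d_{\nu_\tau}=d_{\bar\mu}+\frac M\omega\Big(\frac{\omega(p)}{\omega(p+\tau e)}G_{p+\tau e}-G_q\Big).$$
By (6.1), $d_{\bar\mu}$ vanishes in $E$ and is positive outside $\bar E$. Lemma 6.2 gives $d_{\nu_0}=d_{\bar\mu}$ in $E'$.

Outside $E'\cup B$ the terms containing $G_q$ cancel, so $d_{\nu_\tau}>0$ there. In $B$, the function in parentheses is $A_0$-superharmonic. On $\partial B$ it converges uniformly to $\psi>0$ as $\tau\to0$. It is therefore positive in $B$ for small $\tau$, and (H2) follows.

*Step 4: (H3)–(H5).* By (6.3), (H3) holds with $\ell(v)=\omega(p)\,e_0\cdot\nabla z_v(p)$. By (6.1) we have $0\le6\bar y\varphi_{\bar\mu}\le1$, and thus
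$$\|h\|^2\le Q_{\bar\mu}(h)\le\|h\|^2+\|z_h\|^2\qquad\forall h\in L^2. \tag{6.4}$$

Let $h\in L^2(E)$ with $z_h(p)=0$. Then $\ell(h)=e_0\cdot\nabla Z_h(p)$. By (6.3) and Taylor's formula, $|\ell(h)|\le C\|h\|$ and $|Z_h/\varepsilon-\ell(h)|\le C\varepsilon\|h\|$ on $\operatorname{supp}\pi$. Now (5.1) gives
$$Q_{\nu_0}(h)-Q_{\bar\mu}(h)=-6M\int_\Omega\frac{\bar y\psi}{\omega}z_h^2\,dx=-2\int(Z_h/\varepsilon)^2d\pi=-2\ell(h)^2+O(\varepsilon)\|h\|^2.$$
The implied constant is independent of $\vartheta$, so (H4) holds once $\varepsilon$ is small enough.

Finally, let $h_*=\omega h_0$. Then $z_{h_*}=Z_0/\omega$ vanishes at $p$ and $q$, and $\ell(h_*)=1$. By (6.4), $Q_{\bar\mu}(h_*)<1/8$. Since $z_\zeta(q)>0$, a multiple $h_1$ of $\zeta$ satisfies the last condition in (H5). Theorem 5.2 completes the proof. □

### 6.3. Proof of Lemma 6.2

We work on the cylinder $\mathbb R\times\mathbb T^2$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, with coordinates $(t,x_1,x_2)$. The next lemma is a version of the counterexamples of Miller [15] and Mandache [14] and uses their idea of alternating Fourier modes. We include a proof because we need the exact form of the solution for $t\ll0$.

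**Lemma 6.3.** *There are $T>0$, a smooth function $U$, and a symmetric, uniformly elliptic matrix $a$ on the cylinder such that $\operatorname{div}(a\nabla U)=0$ and:*

- *$a$ is Hölder continuous of every order below one, and smooth for $t\ne T$;*
- *$a=I$ and $U=C e^{-t}\cos x_1$ for $t\ll0$, with some $C>0$;*
- *$a=I$ and $U=0$ for $t\ge T$.*

*Proof. Step 1: the modes.* Let $N$ be a large integer, $T=1/\log N$, and $s(t)=\exp(1/(T-t))$ for $0\le t<T$. Then $s(0)=N$ and $s'=s\log^2s$. Put $k_N=1$ and $k_j=j^4$ for $j>N$. For $j\ge N$ define
$$P_j(t)=\int_0^ts^4\,dt'+s(s-j)^2,\qquad\lambda_j=\frac{(P_j')^2-P_j''}{k_j^2}.$$
We have
$$P_j'=s^4+s\log^2s\,\big[(s-j)^2+2s(s-j)\big].$$
Hence, for $|s-j|\le1$, the function $j^{-8}((P_j')^2-P_j'')$ equals $1+O(1/j)$, and its derivative with respect to $s$ is $O(1/j)$. For large $N$ it follows that $\lambda_j\ge1/2$ there.

Choose $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac34,\frac34]$. Put $\chi_j=\chi(s-j)$. For $t<0$, set $\chi_N=1$ and $\chi_j=0$ for $j>N$.

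Extend $r=1/P_N'$ smoothly to $t<0$ so that $r>0$, $r'>-1$, and $r=1$ for $t\ll0$. This extends $P_N$, and $\lambda_N=(1+r')/r^2$ remains positive.

Let $i(j)=1$ if $j-N$ is even and $i(j)=2$ otherwise. For $t<T$ define
$$U_j=\chi_je^{-P_j},\qquad U=\sum_{j\ge N}U_j\cos(k_jx_{i(j)}),\qquad a_i=1+\sum_{i(j)=i}\chi_j(\lambda_j-1).$$
At most one term of the last sum is nonzero at any time. So $a_1$ and $a_2$ are bounded above and away from zero, and they are at least $1/2$ for $t\ge0$. Moreover,
$$(\partial_t^2+a_1\partial_1^2+a_2\partial_2^2)U=\sum_jR_j\cos(k_jx_{i(j)}),\qquad R_j=U_j''-k_j^2a_{i(j)}U_j,$$
and $R_j$ is supported in $\{\frac34\le|s-j|<1\}$.

*Step 2: removal of the residuals.* On each component of this set, a neighboring index $j'=j\pm1$ satisfies $|s-j'|\le1/4$. Only the modes $j$ and $j'$ are present there, and
$$\chi_{j'}=1,\qquad R_{j'}=0,\qquad P_j-P_{j'}\ge s/2 .$$
Write $k=k_{j'}$ and $l=k_j$. Let $c_1,s_1$ be the cosine and sine of $kx_{i(j')}$, and let $c_2,s_2$ be those of $lx_{i(j)}$. In the coordinates $(x_{i(j')},x_{i(j)})$ put
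$$\Sigma=\frac{R_j}{k^2U_{j'}}\begin{pmatrix}c_1c_2-2(U_j/U_{j'})s_2^2&(2k/l)s_1s_2\\(2k/l)s_1s_2&0\end{pmatrix},$$
and let $\Sigma=0$ elsewhere. Then
$$\Sigma\nabla_xU=-R_j\Big(\frac{s_1c_1c_2}{k},\ \frac{2s_1^2s_2}{l}\Big),\qquad\operatorname{div}_x(\Sigma\nabla_xU)=-R_jc_2 .$$
Thus $a=\operatorname{diag}(1,a_1,a_2)+\Sigma$, with $\Sigma$ acting on the $x$-variables, satisfies $\operatorname{div}(a\nabla U)=0$ for $t<T$.

*Step 3: regularity.* The matrix $\Sigma$ and each of its derivatives satisfy a bound $Cs^Ce^{-s/2}$ with $C$ independent of $N$. For large $N$ we get $|\Sigma|\le1/4$, so $a$ is uniformly elliptic. Also, $\int_0^ts^4\,dt'\ge s^3$ for $t$ near $T$. Hence both $\Sigma$ and $U$ extend smoothly by zero to $t\ge T$.

Near $T$ we have $|a_i-1|\le C/s$ and $|a_i'|\le C\log^2s$. On an interval of small length $\eta$, use the first bound where $s\ge1/\eta$ and the second where $s\le1/\eta$. This shows that $a_i$, extended by $1$, has modulus of continuity $C\eta\log^2(1/\eta)$. □

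*Proof of Lemma 6.2. Step 1: two poles.* On the cylinder let $p=(0,0,0)$ and $q=(0,\pi,0)$. The function
$$\Psi=\frac1{4\pi^2}\sum_{k\in\mathbb Z^2,\ k_1\text{ odd}}\frac{e^{ik\cdot x-|k||t|}}{|k|}=\frac{e^{-|t|}\cos x_1}{2\pi^2}+\Psi_1$$
solves $-\Delta\Psi=\delta_p-\delta_q$. The remainder $\Psi_1$ has mean zero on each torus. For $t\ge1$, it and its derivatives are $O(e^{-\sqrt2t})$.

For $t>0$, let $\Psi_R$ be obtained by cutting off $\Psi_1$ smoothly in the slab $R\le t\le R+1$. The field $X=(0,\nabla_x\Delta_x^{-1}\Delta\Psi_R)$ is supported in this slab and satisfies
$$\operatorname{div}X=\Delta\Psi_R,\qquad X=O(e^{-\sqrt2R}).$$
Since $|\nabla(e^{-t}\cos x_1)|=e^{-t}$, the field $Y=\nabla\Psi_R$ satisfies $|Y|\ge c_0e^{-R}$ in the slab for large $R$, with $c_0>0$. Define there
$$a=I-\frac{X\otimes Y+Y\otimes X}{|Y|^2}+\frac{(X\cdot Y)\,Y\otimes Y}{|Y|^4},$$
and let $a=I$ elsewhere. For large $R$, this matrix is smooth, symmetric and close to $I$. As $aY=Y-X$, we have $\operatorname{div}(a\nabla\Psi_R)=0$ for $t>0$.

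For $t\ge R+1$, $\Psi_R$ is a multiple of $e^{-t}\cos x_1$. We continue $(a,\Psi_R)$ by a translate of the pair in Lemma 6.3, with $U$ suitably scaled, and then reflect across $t=0$. This gives an operator invariant under $t\mapsto-t$, a function $\psi$, and a number $T_1$ such that
$$-\operatorname{div}(a\nabla\psi)=\delta_p-\delta_q,\qquad\psi=0\ \text{ and }\ a=I\ \text{ for }|t|\ge T_1 .$$

*Step 2: transfer to $\Omega$.* Let $\Phi$ embed $\{|t|\le T_1+6\}$ smoothly into $\Omega$ as a thickened torus. Define
$$a_0\circ\Phi=\frac{D\Phi\,a\,D\Phi^{T}}{|\det D\Phi|},$$
which preserves the Dirichlet form. Interpolate between this matrix and $I$ in $T_1+5<|t|<T_1+6$, and put $a_0=I$ in the rest of $\mathbb R^3$. We identify points with their images under $\Phi$.

Extended by zero, $\psi$ has compact support and is smooth away from $p$ and $q$. Since $a_0$ is smooth near these points, Green's formula gives $\psi=G_p-G_q$. We take
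$$E=\{T_1+2<|t|<T_1+3\},\qquad E'=\{T_1+1<|t|<T_1+4\}.$$

*Step 3: the function $Z_0$.* Solve $\operatorname{div}(a\nabla Z)=0$ in $|t|<T_1+3$, with $Z=\pm1$ at $t=\pm(T_1+3)$. By symmetry $Z$ is odd in $t$, so $Z(p)=Z(q)=0$. The maximum principle gives $Z>0$ for $t>0$. Since $a=I$ near $t=0$, Hopf's lemma gives $\partial_tZ(p)>0$.

Multiply $Z$ by a cutoff that equals $1$ near $\{|t|\le T_1+2\}$ and vanishes near $|t|=T_1+3$. Call the product $Z_0$, extended by zero. Then $h_0=A_0Z_0\in C_c^\infty(E)$, as required. □

## 7. The parabolic case

### 7.1. Statement of the result

For parabolic problems, no rough coefficient is needed.

**Theorem 7.1.** *There exist $y_d,\alpha,\beta,b,\bar u\in C^\infty(\bar D)$ with $\alpha<\beta$, and a compact set $K\subset D$, such that (M) with the state equation (2.1) has property (N) at $\bar u$.*

In particular, the hypotheses of [4, Theorem 7.5] and the Slater condition do not imply that $\bar u$ is an isolated local solution.

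The role of Lemma 6.2 is now played by the classical observability inequality dual to boundary null controllability [9]. If $z_t=z_{xx}$ in $(0,1)\times(1,2)$, with $z_x=0$ at $x=0$ and $x=1$ and $z(\cdot,1)\in L^2(0,1)$, then
$$\|z(\cdot,2)\|_{L^2(0,1)}\le C\|z(0,\cdot)\|_{L^2(1,2)}. \tag{7.1}$$

### 7.2. Proof of Theorem 7.1

We verify (H1)–(H5) with
$$p=(0,3),\quad S=\{0\}\times[1,2],\quad E=(-1,1)\times(0,\tfrac12),\quad E'=(-1,1)\times(0,\tfrac34).$$
Let $\zeta=\zeta(t)$ be smooth, with values in $[0,1]$, and positive exactly on $(0,\frac12)$.

*Step 1: the state.* For $0<\varepsilon<1/4$, choose a smooth function $\bar y\ge0$, $\bar y\not\equiv0$, that is even in $x$ and has compact support in
$$\{\varepsilon<|x|<2\varepsilon,\ \ 3-\varepsilon^2<t<3\}.$$
Put $\bar u=\bar y_t-\bar y_{xx}+\bar y^3$ and $c=3\bar y^2$. Scale $\bar y$ so that $6\bar y\le1$, $|\bar u|<1$ and $\|c\|_{C^1(\bar D)}\le1$.

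Since $c\ge0$, the energy estimate gives $\|z_v\|\le4\|v\|$ for all $v$. For $v\in L^2(E')$, interior parabolic estimates give
$$|\partial_xz_v|+|\partial_x^2z_v|+|\partial_tz_v|\le C\|v\|\quad\text{on }[-\tfrac12,\tfrac12]\times[2,3], \tag{7.2}$$
with $C$ independent of $\varepsilon$ and $\bar y$.

*Step 2: the value at $p$ is determined by the values on $S$.* Let $v\in L^2(E')$, and let $z^e$ be the even part of $z_v$ in $x$. Because $c$ is even, $z^e$ solves the homogeneous linearized equation for $t>3/4$. Because $c=0$ for $t\le2$, inequality (7.1) applies to it. Hence
$$|z_v(p)|=|z^e(p)|\le C\|z^e(\cdot,2)\|_{L^2(0,1)}\le C\|z_v(0,\cdot)\|_{L^2(1,2)}.$$
By the Hahn–Banach theorem there is $\sigma\in L^2(1,2)$ with
$$z_v(p)=\int_1^2\sigma(t)z_v(0,t)\,dt\qquad\forall v\in L^2(E'). \tag{7.3}$$

*Step 3: the direction $h_*$.* Let $h_*=c_*\zeta(t)\sin(\pi x/2)$, with $c_*>0$ fixed so that $17\|h_*\|^2<1/8$. The function $z_{h_*}$ is odd in $x$, so it vanishes on $S\cup\{p\}$. Since $0\le c\le1$, comparison on $(0,1)\times(0,4)$ gives $z_{h_*}\ge k(t)\sin(\pi x/2)$, where
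$$k'+(1+\pi^2/4)k=c_*\zeta,\qquad k(0)=0 .$$
Therefore $\lambda=1/\partial_xz_{h_*}(p)$ satisfies $0<\lambda\le2/(\pi k(3))$. This bound is independent of $\varepsilon$ and $\bar y$.

*Step 4: the multipliers and the target.* By the strong maximum principle, $(\psi_{\delta_p},x^2\bar y)=z_{x^2\bar y}(p)>0$. Choose $m>0$ so that
$$d\varpi=3m\lambda^{-2}x^2\,\bar y\,\psi_{\delta_p}\,dx\,dt$$
is a probability measure. Set $e=(\lambda/m,0)$, and define on $S$
$$\bar\mu=m\sigma^+dt,\qquad\nu=m\sigma^-dt .$$
The function $\psi_{\bar\mu}$ is nonnegative and vanishes for $t>2$. On $[-1,1]\times[0,1)$ it is a smooth solution of the backward heat equation with homogeneous Neumann conditions.

Choose smooth functions $\xi,\eta:[0,4]\to[0,1]$ as follows. The function $\xi$ equals $1$ on $[0,\frac12]$ and $0$ on $[\frac34,4]$. The function $\eta$ is positive exactly on $(\frac12,4)$ and equals $1$ on $[2,3]$. Put
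$$\varphi_J=\eta-\xi\psi_{\bar\mu},\qquad y_d=\bar y-(-\partial_t-\partial_x^2+c)\varphi_J .$$
Both functions are smooth on $\bar D$. Moreover, $\varphi_J$ satisfies the Neumann conditions and vanishes at $t=4$. It is thus the adjoint state for the zero measure.

*Step 5: (H1) and (H2).* For $3/4\le t<4$ we have $d_J=\bar u+\eta>0$ and $z_\zeta>0$. This proves (H1), and it shows that $d_{\nu_\tau}\ge0$ outside $E'$. The function
$$d_{\bar\mu}=\bar u+\eta+(1-\xi)\psi_{\bar\mu}$$
vanishes in $E$ and is positive a.e. elsewhere. Finally, (7.3) says that $\psi_{\nu_0}=\psi_{\bar\mu}$ in $E'$. Hence (H2) holds.

*Step 6: (H3)–(H5).* By (7.2), (H3) holds with $\ell(v)=\lambda\,\partial_xz_v(p)$. Since $\varphi_{\bar\mu}=1$ on $\operatorname{supp}\bar y$, formula (5.1) gives
$$\|h\|^2\le Q_{\bar\mu}(h)\le\|h\|^2+\|z_h\|^2\le17\|h\|^2\qquad\forall h\in L^2(D).$$
The source $-6\bar yz_h^2$ of $z_{hh}$ vanishes for $t\le2$, so $z_{hh}=0$ on $S$ for every $h$. Thus (H5) holds with $h_1=0$, and
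$$Q_{\nu_0}(h)-Q_{\bar\mu}(h)=mz_{hh}(p)=-2\int(\lambda z_h/x)^2\,d\varpi .$$

Let $h\in L^2(E)$ with $z_h(p)=0$. By (7.2) and the bound on $\lambda$,
$$|\ell(h)|\le C\|h\|,\qquad|\lambda z_h/x-\ell(h)|\le C\varepsilon\|h\|\ \text{ on }\operatorname{supp}\bar y,$$
with $C$ independent of $\varepsilon$ and $\bar y$. Hence (H4) holds for small $\varepsilon$, and Theorem 5.2 applies. □
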